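# Optimization in Open Networks without Identifiers: A Quadratic Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual averaging can drive the running loss of an open network to zero by flooding subgradients, each labeled with the name of its author. We ask when the names can be dropped. Suppose that the communication graph is $k$-vertex-connected and that, at each step, at most $r$ agents join and at most $r$ leave without notice. Named agents succeed exactly when $k>r$. For deterministic anonymous agents that communicate by broadcast, we show that the threshold is of order $r^2$. Every algorithm can be forced to a constant running loss when $k\le r(r+1)/2$, whereas a variant of dual averaging converges at rate $O(1/\sqrt T)$ when $k>2r^2+r/2$.

## I. Introduction

Most decentralized optimization methods are anonymous. In decentralized gradient descent [2] or gossip-based dual averaging [3] with Metropolis weights, all agents follow one deterministic rule, broadcast one message, and never need to know who their neighbors are. When the set of agents is fixed, connectivity is enough for such methods to converge.

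Less is known for *open* networks, where agents come and go. Gossip, gradient descent and ADMM have been studied in terms of stability and tracking error [4]–[6]. Average consensus can be reached when departing agents hand over their mass and the membership eventually stops changing [7]. The lower bounds of [8] on tracking an average come from the time that information needs to travel, and hold even for agents with identifiers.

Hsieh, Iutzeler, Malick and Mertikopoulos [1] obtained an error that vanishes despite perpetual turnover. Their method, DAERON, floods subgradients and has running loss $O(1/\sqrt T)$ under bounded delays. They also observed that delays are bounded when the vertex connectivity exceeds the number of arrivals plus departures [1, Ex. 1]. Unlike gossip, however, DAERON indexes each subgradient by its author. Without this index, flooding reveals which subgradients were computed, but not how many agents computed each of them.

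In closed networks, Di Luna and Viglietta recover such multiplicities with *history trees*, and connectivity one suffices [9], [10]. This theory, including its recent extensions [11], assumes a fixed set of agents. It waits for a step at which no group of indistinguishable agents splits, and counts the links between groups from both ends. In an open network such a step may never come, and an agent that leaves never reports its last links.

We therefore ask how much connectivity can make up for the absence of names. With at most $r$ arrivals and $r$ departures per step, the answer is as follows.

- If $k\le r(r+1)/2$, no deterministic anonymous broadcast algorithm has vanishing running loss. For $r\ge2$, this holds on networks where the delay of DAERON is bounded by an absolute constant.
- If $k>2r^2+r/2$, anonymous agents can recover all multiplicities exactly, with a fixed delay, at all but finitely many times. The running loss is then $O(1/\sqrt T)$. If $k\ge100r^2$, the recovery takes polynomial time.
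- If agents carry tags, and at most $s\le r$ simultaneous newcomers share a tag, the threshold is $\Theta(rs)$.

To our knowledge, these are the first results on exact anonymous aggregation under unending silent departures.

Section II sets up the model. Section III presents the algorithm and Section IV analyzes it. Section V proves the lower bound and examines the assumptions.

## II. An Open Network of Anonymous Agents

### A. Model

Each agent $i$ has a fixed cost $f^i:\mathbb R^p\to\mathbb R$ and is active during an interval of time. At time $t=1,2,\dots$, the active agents form a set $\mathcal V_t$ of size $m_t$ and are linked by a simple undirected graph, which may change at every step. The agents of $\mathcal V_1$ are the *founders*.

Every agent also has a *tag*, which need not be unique, as in models with homonyms [12]. The network is fully anonymous when all tags are equal.

All agents run the same deterministic algorithm. At step $t$, each active agent $i$:

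1. learns $t$, $m_t$ and its own degree;
2. outputs a point $x^i_t\in\mathcal X$ and performs local computations on its cost;
3. broadcasts one message;
4. receives the multiset of its neighbors' messages.

Some agents then leave, with no warning to themselves or to others. Each newcomer is given the state of an arbitrary agent of $\mathcal V_t\cap\mathcal V_{t+1}$, as in [1].

**Assumption 1.** The costs are convex and $G$-Lipschitz. The set $\mathcal X$ is closed, convex, and lies within distance $R$ of a common starting point $x_1\in\mathcal X$.

**Assumption 2.** At every step, $m_t\le m$ and the graph is $k$-vertex-connected. Between consecutive steps, at most $r$ agents leave and at most $r$ join, and at most $s$ of those who join share a tag, where $1\le s\le r$.

These parameters are known to the agents. The founders' tags are unrestricted, so $s=r$ covers full anonymity. Recall that a $k$-connected graph has more than $k$ vertices and minimum degree at least $k$.

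### B. Quantity of Interest

Let $\bar m=\frac1T\sum_{t\le T}m_t$ and $m_{\rm rms}=(\frac1T\sum_{t\le T}m_t^2)^{1/2}$. Given arbitrary reference agents $i_t\in\mathcal V_t$, the running loss of [1] is

$$
\mathrm{Loss}(T)=\frac1{T\bar m}\Big(\sum_{t=1}^T\sum_{i\in\mathcal V_t}f^i(x^{i_t}_t)-\min_{z\in\mathcal X}\sum_{t=1}^T\sum_{i\in\mathcal V_t}f^i(z)\Big).
$$

Algorithms may know $T$. Let $k^\star(r,s)$ be the least $k$ such that, for every $m$, the minimax running loss tends to zero as $T\to\infty$. Theorems 1 and 2 give $k^\star(r,s)=\Theta(rs)$, and in particular

$$
\tfrac12r(r+1)<k^\star(r,r)\le 2r^2+\tfrac r2+1. \tag{1}
$$

## III. Dual Averaging with a Census

### A. Records

In place of a name, an agent uses its history. The *record* of agent $i$ at time $t$ consists of:

- the time $t$, the population $m_t$, its tag, its degree and its current subgradient;
- its own record at time $t-1$, called the *predecessor*;
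- the multiset of the records of its neighbors at time $t-1$.

The last two fields are empty if $i\notin\mathcal V_{t-1}$, in which case the record is *new*. Records play the role of the nodes of a history tree [9].

Let $\mathcal C_t$ be the set of records of time $t$. For $A\in\mathcal C_t$, write $d(A)$ for its degree and $g(A)$ for its subgradient. The agents with record $A$ form its *class*, whose size $n(A)$ is unknown to them. The *successors* of $A$ are the records with predecessor $A$. For $B\in\mathcal C_{t+1}$, let $\mu(B,A)$ be the multiplicity of $A$ in the multiset field of $B$.

A *founder record* is one whose chain of predecessors reaches time 1. Any other record determines an arrival time and a tag, so it has $n(A)\le s$.

A class is *intact* if all its members stay for the next step and obtain the same record $A^+$. In that case $A^+$ is the only successor and $n(A^+)=n(A)$. The converse fails, because a class with one successor may have lost members silently. This is the main difficulty.

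### B. Algorithm

Fix a window length $\ell$. A *scenario* for $[q,q+\ell]$ is a hypothetical open network on these times, with $m_t$ agents, $k$-connected graphs and at most $r$ departures per step. It assigns a record of $\mathcal C_t$ to each agent active at $t$, subject to three conditions:

- every record is used, and every non-founder record is used at most $s$ times;
- every agent has the degree stated in its record;
- for $t>q$, the predecessor and multiset fields of every agent's record are those that the scenario produces.

A scenario is *quiet* if all founder classes are intact at times $q,\dots,q+\ell-1$.

The *census* of time $q$ searches the finitely many scenarios for a quiet one and returns its class sizes $\hat n(A)$, $A\in\mathcal C_q$. If there is none, it returns the default $\hat n(A)=m_q/|\mathcal C_q|$.

Set $\tau=\lceil m/(k-r)\rceil$ and $D=\tau+\ell$.

> **Algorithm 1** (agent $i$ at step $t$). The agent keeps a set $S_i$ of records, which is initially empty for a founder and inherited for a newcomer.
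>
> 1. From $S_i$, compute the census of every time $q\le t-D$, and let $\hat g_q=\sum_{A\in\mathcal C_q}\hat n(A)g(A)$.
> 2. Output $x_t=\Pi_{\mathcal X}\big(x_1-\eta\sum_{q\le t-D}\hat g_q\big)$.
> 3. Compute $g^i_t\in\partial f^i(x_t)$, form the current record, and add it to $S_i$.
> 4. Broadcast this record and $S_i$. Replace $S_i$ by its union with the sets received.

When shared histories are stored once, $S_i$ is a directed acyclic graph with at most $mt$ nodes.

### C. Delays and Counting Identities

Taking unions requires no names. The next lemma is the argument of [1, Ex. 1], with the observation that arrivals do not slow flooding. It shows that line 1 is well defined and that all agents output the same point.

**Lemma 1.** *If $k>r$, then at the start of step $t$ every active agent holds all records of times at most $t-\tau$.*

*Proof.* Fix a record, and let $I_t$ be the set of agents holding it when the messages of step $t$ are sent. The neighbors of $I_t$ outside $I_t$ either exhaust $\mathcal V_t\setminus I_t$ or form a vertex cut. In the first case everybody obtains the record, and inheritance preserves this forever. In the second case $|I_{t+1}|\ge|I_t|+k-r$, which cannot happen $\tau$ times in a row. ∎

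Two identities hold in every scenario. If $A,B\in\mathcal C_t$ are intact, counting the links between their classes gives the equation of [9]:

$$
n(A)\,\mu(A^+,B)=n(B)\,\mu(B^+,A). \tag{2}
$$

For any $A\in\mathcal C_t$, counting the deliveries of its message gives

$$
d(A)\,n(A)=\sum_{B\in\mathcal C_{t+1}}n(B)\,\mu(B,A)+e(A),\qquad 0\le e(A)\le r\,n(A). \tag{3}
$$

This is the outdegree equation of [10, §3.3] with an extra term $e(A)$, the number of deliveries to agents who then leave. We also have $d(A)\ge k$ and, since the graph is simple, $\mu(B,A)\le n(A)$.

## IV. Analysis

### A. Performance Above the Threshold

**Theorem 1.** *Let Assumptions 1 and 2 hold with $k>(2s+\frac12)r$, and set*

$$
\ell=1+\left\lfloor\frac{(s+\frac12)m+k\ln m}{k-(2s+\frac12)r}\right\rfloor,\qquad E=2m\ell .
$$

*The census returns the true class sizes at all but at most $E$ times. With $\eta=R/(Gm_{\rm rms}\sqrt{2DT})$, Algorithm 1 satisfies*

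$$
\mathrm{Loss}(T)\le\frac{m_{\rm rms}}{\bar m}\,GR\sqrt{\frac{2D}{T}}+\frac m{\bar m}\,\frac{4GRE}{T}. \tag{4}
$$

The proof rests on a uniqueness property. Keeping two scenarios in disagreement requires breaking classes of total size about $k$ at every step, while turnover only pays for about $rs$ per step.

**Lemma 2.** *Under the hypotheses of Theorem 1, any two quiet scenarios for $[q,q+\ell]$ have the same class sizes at time $q$.*

*Proof.* Let $n$ and $n'$ be the two size functions, and put

$$
u=n-n',\qquad w=n+n',\qquad \kappa=k-rs,\qquad U_t=\sum_{A\in\mathcal C_t}\max\{u(A),0\}.
$$

Both scenarios have $m_t$ agents, so exchanging them leaves $U_t$ unchanged.

For $q\le t<q+\ell$, call $A\in\mathcal C_t$ *good* if it is intact in both scenarios, and *bad* otherwise. Founder records are good. Let

$$
\beta_t=\tfrac12\sum_{A\in\mathcal C_t\text{ bad}}w(A).
$$

*Step 1: disagreement propagates forward.* Let $A\in\mathcal C_t$ be a non-founder record with $u(A)\ge1$. Subtracting the two versions of (3) gives

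$$
k\,u(A)\le\sum_Bu(B)\mu(B,A)+rs\le\min\{n(A),n'(A)\}\,U_{t+1}+rs\,u(A).
$$

By symmetry, every non-founder record $A\in\mathcal C_t$ therefore satisfies

$$
\kappa\,|u(A)|\le\min\{n(A),n'(A)\}\,U_{t+1}. \tag{5}
$$

*Step 2: disagreement requires many agents in bad classes.* We claim that if $U_t>0$, then

$$
U_{t+1}>0\qquad\text{and}\qquad\beta_t\ge\kappa\,U_t/U_{t+1}. \tag{6}
$$

Suppose first that all records of $\mathcal C_t$ with $u>0$ are bad, or that all those with $u<0$ are bad. Summing (5) over these records gives $\kappa U_t\le\beta_tU_{t+1}$, which proves (6).

Otherwise there are good records $A_1,A_2$ with $u(A_1)>0>u(A_2)$. In particular $U_{t+1}\ge u(A_1^+)>0$. By (2), applied to both scenarios, two good classes that are linked in either scenario have the same ratio $n/n'$. The agents in bad classes thus separate $A_1$ from $A_2$ in both graphs, and so $\beta_t\ge k$.

It remains to show that $\kappa U_t/U_{t+1}\le k$. If no bad record has $u>0$, then $U_{t+1}\ge U_t$ and this is clear. If some bad record has $u>0$, then (5) gives $\kappa\le sU_{t+1}$. Moreover, $u(A)$ exceeds the sum of $u$ over the successors of $A$ by at most the number of departures from $A$ in the first scenario. Hence $U_t\le U_{t+1}+r$, and

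$$
\kappa\,U_t/U_{t+1}\le\kappa+\kappa r/U_{t+1}\le\kappa+rs=k .
$$

*Step 3: few agents lie in bad classes on average.* For a bad record $A$, we have

$$
\sum_{B\text{ successor of }A}\binom{w(B)+1}2\le\binom{w(A)}2=\binom{w(A)+1}2-w(A). \tag{7}
$$

This is trivial if there is no successor. If there is exactly one, a member has left in one of the scenarios, so $w(B)\le w(A)-1$. If there are several, each has $w(B)\ge2$ and their weights sum to at most $w(A)$. Each then has $w(B)+1\le w(A)-1$, which gives (7).

A good record passes its weight unchanged to its successor. We can therefore telescope (7) over the forest of non-founder records in the window. Its roots are the non-founder records of time $q$ and the new records of later times.

Each root has $w\le2s$. Each scenario involves at most $m+r\ell$ agents, since every agent either leaves or is present at the end, and each agent belongs to at most one root. Thus

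$$
\sum_{t=q}^{q+\ell-1}\beta_t\le\frac12\sum_{A\text{ root}}\binom{w(A)+1}2\le(s+\tfrac12)(m+r\ell). \tag{8}
$$

*Conclusion.* Suppose that $U_q\ge1$. By (6), the inequality $y\ge1+\ln y$, and $U_{q+\ell}\le m$,

$$
\sum_{t=q}^{q+\ell-1}\beta_t\ge\kappa\Big(\ell+\ln\frac{U_q}{U_{q+\ell}}\Big)\ge\kappa(\ell-\ln m).
$$

Together with (8), this yields $\ell\,(k-(2s+\frac12)r)\le(s+\frac12)m+k\ln m$, contrary to the choice of $\ell$. Hence $U_q=0$. ∎

*Proof of Theorem 1.* The true network is always a scenario. By Lemma 2, the census is exact whenever the true network is quiet on the window.

Consider the sum of $2n(A)-1$ over the founder records of time $t$. It is nonnegative, starts below $2m$, and never increases. It decreases strictly whenever a founder class is not intact. There are thus at most $2m$ such steps, and each affects at most $\ell$ windows. This proves the first claim.

The rest follows the virtual-iterate argument of [1]. Let $y_t=\Pi_{\mathcal X}(x_1-\eta\sum_{q<t}\hat g_q)$. The standard dual averaging inequality (see [13] and the proof of [1, Th. 1]) states that, for any sequence of vectors $\hat g_t$ and any $z\in\mathcal X$,

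$$
\sum_{t=1}^T\langle\hat g_t,y_t-z\rangle\le\frac{\|z-x_1\|^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|\hat g_t\|^2 .
$$

The census weights are nonnegative and sum to $m_t$, so $\|\hat g_t\|\le Gm_t$. As the projection is nonexpansive, $\|x_t-y_t\|\le\eta G\sum_{t-D<q<t}m_q$. Using $m_tm_q\le(m_t^2+m_q^2)/2$, we obtain

$$
\sum_{t=1}^T\langle\hat g_t,x_t-z\rangle\le\frac{R^2}{2\eta}+\eta G^2DT\,m_{\rm rms}^2=GR\,m_{\rm rms}\sqrt{2DT}.
$$

Let $g_t=\sum_{i\in\mathcal V_t}g_t^i$. By convexity, $\sum_{i\in\mathcal V_t}(f^i(x_t)-f^i(z))\le\langle g_t,x_t-z\rangle$. We have $g_t=\hat g_t$ except at $E$ times or fewer, and at those times $\langle g_t-\hat g_t,x_t-z\rangle\le4mGR$. Dividing by $T\bar m$ gives (4). ∎

For $k\ge3rs$, the delay is $D=O(sm/k+\log m)$, compared with $\tau=O(m/k)$ for named agents. If $m_{\rm rms}$ is unknown, it can be replaced by $m$ in both $\eta$ and (4).

**Remark 1 (Other data).** The census never uses the fact that $g(A)$ is a subgradient. It recovers the multiset of any local data, and hence their exact average, with delay $D$ at all but $E$ times.

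### B. A Polynomial-Time Census

A larger constant allows us to avoid the exhaustive search. The first step below adapts Dolev's majority vote over disjoint paths [14].

**Proposition 1.** *Let $k\ge100rs$, $c=\lfloor k/(20s)\rfloor$ and $L=\lceil10m/c+3\ln m\rceil$. Theorem 1 holds with $\ell=L+1$ and a census that takes time polynomial in $m$, given the records of its window.*

*Proof.* It suffices to recover the sizes at time $q$ when the true network is quiet on the window. Whenever the procedure fails to return nonnegative weights of sum $m_q$, we use the default.

Call a record *simple* if it has exactly one successor, again written $A^+$. At each time, at most $r$ simple records are not intact. Call a time *calm* if at most $c$ of its records are not simple.

At times $q+1,\dots,q+L$, at most $rL$ records have no successor. The forest of records of times $q+1,\dots,q+\ell$ thus has at most $rL+m$ leaves, and fewer branching nodes. Since $c\ge5r$, the number of these $L$ times that are not calm is at most $(2rL+m)/c\le L/2$. Note also that $(c+3r)s\le k/10$.

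*Step 1: consistent ratios.* At a calm time, we find a set $W$ of at most $c+2r$ non-founder records that contains all non-simple ones, and positive weights $\rho$ such that

$$
\rho(A)\mu(A^+,B)=\rho(B)\mu(B^+,A)\qquad\text{for all }A,B\notin W. \tag{9}
$$

Join two simple records by an edge when both multiplicities in (9) are positive. Through (2), each path proposes a ratio between the sizes of its ends. The proposal is correct if all records on the path are intact.

Two intact records cannot be separated by deleting $2r$ other non-founder records. Indeed, these and the non-intact records together represent at most $(c+3r)s<k$ agents. A maximum flow therefore gives $2r+1$ paths between them, repetitions allowed, such that each non-founder record is interior to at most one. At most $r$ of these paths meet a non-intact record, so the majority proposal is correct.

Try each simple record as a root. Let $\rho(A)$ be the majority proposal for the size of $A$ relative to the root, or 1 if there is none. Initialize $W$ with the non-simple records. While some pair violates (9), add its non-founder members to $W$. Accept the root if (9) holds after at most $r$ iterations. An intact root exists and is accepted, because each iteration then moves a non-intact simple record into $W$.

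*Step 2: accepted weights are accurate.* Let $I$ be the set of agents in intact classes outside $W$. It omits at most $k/10$ agents, so it induces a connected graph. By (2) and (9), a rescaling $\rho^*$ of $\rho$ equals $n$ on these classes.

Let $A\notin W$ be a non-intact class that loses $\delta$ members. Each of its members has between $d(A)-k/10$ and $d(A)$ neighbors in $I$. Those who stay all have the same number $y\ge9k/10$. By (9), the class has exactly $\rho^*(A)y$ links to $I$. Hence $|\rho^*(A)-n(A)|\,y\le\delta k/10$, and

$$
\sum_{A\notin W}|\rho^*(A)-n(A)|\le r. \tag{10}
$$

*Step 3: a backward pass.* We compute estimates $\hat n$ together with bounds $\varepsilon_t\ge\sum_{A\in\mathcal C_t}|\hat n(A)-n(A)|$. We start at time $q+\ell$ with $\hat n=0$ and $\varepsilon_{q+\ell}=m$.

At a time that is not calm, let $\hat n(A)$ be the sum of the estimates of its successors, and set $\varepsilon_t=\varepsilon_{t+1}+r$. At a calm time, estimate each $A\in W$ by

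$$
\hat n(A)=\frac1{d(A)}\sum_B\hat n(B)\mu(B,A). \tag{11}
$$

By (3), formula (11) has error at most $s(\varepsilon_{t+1}+r)/k$ on any non-founder record. The total error on $W$ is thus at most $\xi=(\varepsilon_{t+1}+r)/10$.

Outside $W$, use the multiple of $\rho$ that makes all estimates sum to $m_t$. By (10), it is within $\xi+r$ of $\rho^*$ in $\ell_1$ norm, and hence within $\xi+2r$ of $n$. We may therefore set $\varepsilon_t=(\varepsilon_{t+1}+r)/5+2r$.

While $\varepsilon_{t+1}\ge10r$, a calm time multiplies the bound by at most $0.42$, and any other time by at most $1.1$. As $m\,(0.42\cdot1.1)^{L/2}<1$, we reach $\varepsilon_t<10r$ at some time $t>q$.

*Step 4: rounding.* From that time down to $q$, round (11) to the nearest integer for non-founder records, and set $\hat n(A)=\hat n(A^+)$ for founder records. By induction, the total error stays below $10r$, and the rounding is exact because $11rs/k<1/2$.

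This gives all non-founder sizes at time $q$, and thus the total number of founders. The founder classes have constant sizes in the window, and their ratios are given by $\rho$ at any calm time. Their sizes follow. ∎

## V. Limits of Anonymous Optimization

### A. Performance Below the Threshold

Write $r=\alpha s+\sigma$ with integers $\alpha\ge1$ and $0\le\sigma<s$, and define

$$
K=\alpha\binom{s+1}2+\binom{\sigma+1}2\ \ge\ \frac{r(s+1)}4 .
$$

Thus $K=r(r+1)/2$ when $s=r$, and $K=r$ when $s=1$.

**Theorem 2.** *Let $k\le K$ and $\mathcal X=[-R,R]$. There are two open networks with linear costs and constant population $m=11K+20$, both satisfying Assumptions 1 and 2, with the following property. For every algorithm and every $T$, a fixed permanent reference agent has $\mathrm{Loss}(T)\ge GR/4$ in at least one of them.*

*Proof.* We use an indistinguishability argument, in the tradition of [15]. The idea is that one departing agent can invalidate the link count (2) for its whole class.

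*Permanent agents.* Let $N=5(K+2)$. There are three sets of founders who never leave:

- $P$, with cost $Gx$;
- $Q$, with cost $-Gx$;
- $Z$, with cost $0$ and size $N$.

In the first network $(|P|,|Q|)=(4N/5,N/5)$, and in the second these sizes are exchanged. All permanent agents have the same tag.

The set $Z$ is a clique. Each of $P$ and $Q$ carries the $\lceil K/2\rceil$-th power of a cycle. As both sets have at least $K+2$ vertices, these graphs are $2\lceil K/2\rceil$-regular and $K$-connected [16].

*Relays.* The other agents have cost $0$ and are arranged in staircases. A *staircase* of height $h$ consists of $h$ groups, of sizes $1,\dots,h$. After every step, one member of each group leaves and a new group of size $h$ joins, which restores the same shape.

Take $\alpha$ staircases of height $s$ and one of height $\sigma$, each with its own tag. When $s=r$ there is only one, and we give it the tag of the permanent agents. There are always $K$ relays, with $r$ arrivals and $r$ departures per step. Newcomers inherit from a fixed agent of $Z$.

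*Links of the relays.* At each step, give every relay one partner in each of $P$, $Q$ and $Z$, so that distinct relays have distinct partners. In a group of size $j$:

- each of the $j-1$ members who will stay is linked to its partners in $P$ and $Q$, and to all of $Z$;
- the member who will leave is linked to all of $P\cup Q$ except the $2(j-1)$ partners just used, and to $2j$ agents of $Z$, including its own partner.

The links between the relays and $Z$ are chosen identically in the two networks. Every relay has degree $N+2$, and every agent of $P\cup Q$ has exactly one neighbor in each group.

*Connectivity.* Delete fewer than $K$ agents. Each of $P$, $Q$ and $Z$ remains connected. The $K$ stars formed by a relay and its three partners are disjoint, so one of them survives and joins the three sets. Every remaining relay keeps a neighbor in these sets, since $N+2>K$. The graph is therefore $K$-connected.

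*Indistinguishability.* We claim that, at the start of every step, each of the following sets has a single state, which is the same in both networks: $P$, $Q$, each group, and each singleton of $Z$.

This holds initially. Suppose it holds at step $t$. The degree is constant on each set and is the same in both networks, as is $m_t$. The same is then true of the outputs and the messages sent. The messages received are as follows.

- An agent of $P$ receives $2\lceil K/2\rceil$ copies of the message of $P$, and one message from each group. The same applies to $Q$.
- A relay that stays receives the message of $P$, the message of $Q$, and the messages of all of $Z$.
- An agent of $Z$ has the same neighbors in both networks.

Only the departing relays observe a difference, and they never transmit again. Newcomers copy a state that agrees in both networks. This proves the claim at step $t+1$.

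*Loss.* A fixed reference agent of $Z$ thus produces the same outputs in both networks. Let $\bar x$ be their average. The total costs are $\pm\frac35NGx$, so the two running losses are

$$
\frac{3N}{5(2N+K)}\,G\,(R\pm\bar x).
$$

The larger one is at least $\frac3{11}GR\ge GR/4$. ∎

Theorem 2 places no limit on memory, message size or local computation. It covers decentralized gradient descent, gradient tracking and push-sum with degree-based weights, however newcomers use their inherited state. In contrast, for $s=r\ge2$, Lemma 1 with connectivity $K$ gives $\tau\le53$ on these networks. DAERON therefore has running loss $O(GR/\sqrt T)$ on them, with an absolute constant [1, Th. 1].

**Remark 2 (Named agents).** For $s=1$, every relay leaves after one step, and no information from $P\cup Q$ ever reaches $Z$. The lower bound then persists even if all agents have distinct names. Conversely, Lemma 1 and [1, Th. 1] apply when $k>r$. The condition for named agents is thus exactly $k>r$.

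### B. The Role of the Assumptions

Algorithm 1 uses both the degree and the population size. If either is withheld from fully anonymous agents and $r\ge3$, no amount of connectivity suffices. In the two examples below, *visitors* are agents who stay for one step, and $N\ge2k$ is even.

**Example 1 (Unknown degrees).** Take a permanent clique of $N$ agents with zero cost. At each step, two visitors with cost $Gx$ are linked to complementary halves of the clique, and one visitor with cost $-Gx$ is linked to all of it. Exchange the two costs to obtain a second network. In both networks, each permanent agent receives one message from each type of visitor, so its states coincide. One of the running losses is at least $GR/(N+3)$.

**Example 2 (Unknown population).** Place permanent agents with cost $-4Gx/(2N+1)$ on the $\lceil k/2\rceil$-th power of a cycle, with $N\ge k+2$. At each step, link two visitors with cost $Gx$ to all of them. The first network has $N$ permanent agents and adjacent visitors. The second has $N+1$ permanent agents and non-adjacent visitors. Degrees and surviving states coincide, but the total costs are $\pm2Gx/(2N+1)$. The running loss cannot vanish in both.

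Finally, the quadratic threshold is specific to broadcast. Addressing links individually is known to break symmetry in closed networks [10, §3.7], and here it restores the linear condition.

**Proposition 2.** *Suppose that agents can number their current links and send a different message on each, and that every agent stays for at least two steps. If $k>r$, then (4) is achievable with $D=\tau+1$ and $E=m(\tau+1)$.*

*Proof.* Append the sender's link number to each message, and store (record, number) pairs in the multiset field. Each pair $(A,j)$ is sent at most $n(A)$ times. Hence $n(B)\le n(A)$ whenever $A$ is the predecessor of $B$ or occurs in its multiset.

Let $\gamma_t$ be the smallest class size at time $t$. From time $q$ on, the property of belonging to a class of size at most $\gamma_q$ spreads to surviving neighbors as in Lemma 1. Thus $\gamma_t$ is nonincreasing, and every non-newcomer has the property by time $q+\tau$. This remains true afterwards, since each newcomer has at least $k>r$ neighbors and therefore meets a non-newcomer.

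If $t>\tau$ and $\gamma_{t-\tau}=\gamma_{t+1}$, all non-new records of times $t$ and $t+1$ therefore have size $\gamma_t$. A new class loses no member in its first step, so its size is $\gamma_t$ times its number of successors. Normalizing the total to $m_t$ gives an exact census with $\ell=1$.

As $\gamma_t$ decreases at most $m-1$ times, there are at most $m(\tau+1)$ exceptional times. The proof of (4) applies unchanged. ∎

The two-step lifetime alone does not help. In Theorem 2, each new group could first spend one step linked only to $Z$. This adds $r$ agents and preserves the bound $GR/4$.

## VI. Conclusion

We determined, up to a constant factor, the connectivity that deterministic broadcasting agents need to optimize in an open network without names. Spreading the subgradients requires connectivity linear in the churn. Weighting them correctly requires connectivity quadratic in the churn. Between these two thresholds, DAERON succeeds on networks that defeat every deterministic anonymous broadcast method. The lower bound does not extend to randomized agents, who can draw their own names.

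Three questions remain open. The bounds in (1) differ by a factor of about four. We do not know whether the extra factor $s$ in the delay is necessary. Our messages also grow with time, and it would be useful to know whether the same threshold can be reached with messages whose size depends only on $m$ and the dimension.
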